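\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\T}{^{\rm T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{algorithm}{Algorithm}

\title{Stochastic Preconditioners of Optimal Size for Row- and Column-Diagonally Dominant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian and Sapatnekar showed that random walks yield an incomplete LDL
factorization of a symmetric diagonally dominant M-matrix, but did not bound
its accuracy in terms of its size. This paper gives walk-based factorizations
with the optimal worst-case tradeoff. They apply to every nonsingular real
$N\times N$ matrix, symmetric or not, that has a positive diagonal and is
diagonally dominant by rows and by columns. For a uniformly random ordering, we
compute in polynomial time an incomplete LDU factorization with $O(N/\eps^2)$
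non-zero entries in expectation, such that the preconditioned matrix is within
$\eps$ of the identity in a multilevel energy norm. If the algorithm may choose
the ordering, and the symmetric part of the matrix has a polynomially bounded
condition number, the same size and accuracy are reached with high probability
in time $\tilde O(m+N\eps^{-5.5})$, where $m$ is the number of non-zero entries
of the matrix. A matching lower bound on the size holds for
$N^{-1/2}\le\eps\le1/8$. The best earlier size bound that we know for
asymmetric matrices is $N\eps^{-6}\log^{O(1)}N$, for Eulerian Laplacians.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{STOCHASTIC PRECONDITIONERS OF OPTIMAL SIZE}

\section{Introduction}
\label{sec:intro}

An iterative solver for a large sparse system $A\x=\mathbf{b}$ is commonly
preconditioned by an incomplete factorization \cite{mv}, that is, a product
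$\hat A\approx A$ of triangular factors that keep only some of the entries
created by Gaussian elimination. The size of the factors determines the cost of
an iteration, and the distance of $\hat A^{-1}A$ from the identity controls the
number of iterations. The subject of this paper is the tradeoff between the two.

We call a real matrix $A$ a \emph{D-matrix} if it is nonsingular and
\begin{equation}
A_{i,i}\ge\sum_{j\ne i}|A_{i,j}|,\qquad
A_{i,i}\ge\sum_{j\ne i}|A_{j,i}|\qquad\textrm{for all }i.
\label{eq:dominant}
\end{equation}
The matrix need not be symmetric, and its off-diagonal entries may have either
sign. Throughout, $N$ is the dimension of $A$, $m$ is its number of non-zero
entries, and $0<\eps\le1/2$. Time is counted in exact real operations, and
$\tilde O$ hides powers of $\log N$.

Qian and Sapatnekar \cite{qs} proved that, for a symmetric irreducibly
diagonally dominant M-matrix, the endpoints of suitable random walks estimate
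the triangular factor, and that the estimate never leaves the non-zero pattern
of the exact factor. They also extended the construction to asymmetric and
signed matrices; see also \cite{qs2}. Their case for its accuracy-size tradeoff
rests on a qualitative argument and on experiments.

We keep their representation of the factors as sums over walks, and their
pattern property, but we select and weight the walks differently. We call
$\hat A$ an \emph{$\eps$-incomplete factorization} if its factors lie in the
fill pattern and $I-\hat A^{-1}A$ has norm at most $\eps$ in the energy norm of
Section~\ref{subsec:criterion}. All eigenvalues of $\hat A^{-1}A$ are then
within $\eps$ of 1, and $j$ steps of the preconditioned Richardson iteration
multiply the error, measured by $(\x\T A\x)^{1/2}$, by at most
$2\sqrt N\eps^j$. The results are as follows.
\begin{itemize}
\item
For every D-matrix, an $\eps$-incomplete factorization in a uniformly random
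ordering can be computed in polynomial time, with $O(N/\eps^2)$ non-zero entries
in expectation (Theorem~\ref{thm:random}). This is the ordering used in the
implementation of \cite{qs}. The construction uses exact walk probabilities.
\item
If $A+A\T$ has condition number $N^{O(1)}$, then an ordering and an
$\eps$-incomplete factorization with $O(N/\eps^2)$ non-zero entries can be
found, with high probability, in time $\tilde O(m+N\eps^{-5.5})$
(Theorem~\ref{thm:fast}). This construction uses simulated walks and graph
sparsification.
\item
For $N^{-1/2}\le\eps\le1/8$, there is a D-matrix that needs $\Omega(N/\eps^2)$
non-zero entries in every ordering (Theorem~\ref{thm:lower}).
\end{itemize}
After a diagonal scaling of the norm, the first result extends to all
nonsingular M-matrices and real H-matrices (Section~\ref{sec:extension}).

We next place these results among earlier ones. The use of random walks for
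linear equations goes back to \cite{fl}, and nearly linear time solvers for
symmetric diagonally dominant systems to \cite{st}. For such systems, Lee, Peng
and Spielman \cite{lps} proved that Cholesky factors with $O(N)$ entries and
constant accuracy exist in an ordering computed from the matrix; see also
\cite{klpss}. Kyng and Sachdeva \cite{ks} used a uniformly random ordering and
obtained $O(m\log^3N)$ entries at constant accuracy. To our knowledge, a linear
bound for a random ordering is new even in the symmetric case.

The closest work on asymmetric matrices is that of Cohen, Kelner, Kyng, Peebles,
Peng, Rao and Sidford \cite{ckkpprs}. For Eulerian Laplacians, they compute an
ordering and LU factors with $N\eps^{-6}\log^{O(1)}N$ entries in time
$\tilde O(m+N\eps^{-8})$. Later work gave faster solvers by block elimination
\cite{ps}\cite{jsstz}, and Eulerian sparsifiers with $O(N/\eps^2)$ edges are now
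known to exist \cite{pszz}. These are not bounds on triangular factors; in
particular, the factors of a sparsifier can be dense.

Several ingredients below are borrowed. Measuring error by a weighted sum of the
symmetric parts of Schur complements is due to \cite{ckkpprs}, and is also used
in \cite{ps}. Eliminating strongly dominant subsets, with higher accuracy on
smaller levels, comes from \cite{lps}\cite{ckkpprs}. Growing a walk in both
directions from an edge, and weighting it by the reciprocal of its resistance,
comes from \cite{dggp}\cite{sz}. The sparsification theorems that we use are
stated where they are needed. The main new steps are an energy inequality for
walks that holds in every ordering (Lemma~\ref{lem:energy}), and its use to
sparsify the two factors separately. A factor, unlike an Eulerian graph, has no
balance condition to preserve.

\section{The Random Walk Game}
\label{sec:game}

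This section describes the game that belongs to a D-matrix and expresses the
exact factors through its walks. The game is that of \cite{qs} with scaling
factors $\pm1$, completed by edges out of the home node so that it can also be
played backward.

\subsection{The Game with Signs}

A \emph{game} is a directed multigraph on nodes $0,1,\dots,n$, with weights
$w_e>0$ and signs $\sigma_e=\pm1$, that is \emph{balanced}: each node has equal
incoming and outgoing weight. Node 0 is the home, and we set $x_0=0$ for every
$\x\in\mathbb{R}^n$. Let $\one_i$ be the $i^{\rm th}$ unit vector, with
$\one_0=0$. For an edge $e$ from $i$ to $j$, define the row vector $\nabla_e$ by
$\nabla_e\x=x_i-\sigma_ex_j$. The \emph{matrix of the game} is
\begin{displaymath}
B=\sum_{e:\,i\to j}w_e\one_i\nabla_e .
\end{displaymath}
By balance, $B$ satisfies (\ref{eq:dominant}). Since
$2x_i\nabla_e\x=(\nabla_e\x)^2+x_i^2-x_j^2$, balance also gives
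\begin{equation}
\|\x\|_B^2:=\x\T B\x=\frac12\sum_ew_e(\nabla_e\x)^2 .
\label{eq:form}
\end{equation}
If this vanishes, then $B\x=0$. Hence $B$ is a D-matrix exactly when
$\|\cdot\|_B$ is a norm.

Conversely, every D-matrix $B$ is the matrix of the following game, which we call
\emph{the game of $B$}. A non-zero off-diagonal entry $B_{i,j}$ gives an edge
$i\to j$ with weight $|B_{i,j}|$ and the sign of $-B_{i,j}$. The edges $i\to0$
and $0\to i$ have sign $+1$, and their weights are the slacks in the row and
column inequalities (\ref{eq:dominant}), respectively; edges of weight zero are
omitted. Node $i\ge1$ has incoming and outgoing weight $B_{i,i}$. Reversing all
edges gives the game of $B\T$.

A \emph{walk} $\omega$ of length $\ell=\ell(\omega)\ge1$ in the game of $B$ is a
sequence of edges $e_1,\dots,e_\ell$ through nodes $v_0,\dots,v_\ell$, whose
interior nodes $v_1,\dots,v_{\ell-1}$ differ from 0. Put
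\begin{displaymath}
\mu(\omega)=\frac{\prod_{p=1}^{\ell}w_{e_p}}{\prod_{p=1}^{\ell-1}B_{v_p,v_p}},
\qquad
\sigma(\omega)=\prod_{p=1}^{\ell}\sigma_{e_p},
\qquad
\nabla_\omega\x=x_{v_0}-\sigma(\omega)x_{v_\ell}.
\end{displaymath}
A forward random walk leaves node $v$ along an outgoing edge $e$ with probability
$w_e/B_{v,v}$. A backward random walk does the same with incoming edges, and both
stop at node 0. The \emph{two-sided walk} around an edge $e:i\to j$ consists of a
backward walk from $i$, the central edge $e$, and an independent forward walk
from $j$. If $e$ is the $p^{\rm th}$ edge of $\omega$, then
\begin{equation}
P[\omega\textrm{ appears with its $p^{\rm th}$ edge at the center}]
=\mu(\omega)/w_e .
\label{eq:twosided}
\end{equation}

Let $L(\omega)$ be the number of \emph{distinct} nodes among
$v_0,\dots,v_{\ell-1}$. Then
\begin{equation}
(\nabla_\omega\x)^2\le2L(\omega)\sum_{p=1}^{\ell}(\nabla_{e_p}\x)^2 .
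\label{eq:erase}
\end{equation}
To see this, put $s_p=\sigma_{e_1}\cdots\sigma_{e_p}$ and
$\bar x_p=s_px_{v_p}$. Then $\nabla_\omega\x=\bar x_0-\bar x_\ell$ and
$|\nabla_{e_p}\x|=|\bar x_{p-1}-\bar x_p|$. Erasing the loops of the sequence of
pairs $(v_p,s_p)$ leaves at most $2L(\omega)$ steps, and the Cauchy--Schwarz
inequality applied to these steps gives (\ref{eq:erase}).

\subsection{Walks and Elimination}
\label{subsec:elimination}

Let $K$ be a proper subset of $\{1,\dots,n\}$, and let $B/K$ be the Schur
complement obtained by eliminating $K$. Smaller matrices are padded with zeros
whenever necessary. A \emph{passage} is a walk whose two ends are outside $K$ and
whose interior nodes, if any, are in $K$. Its \emph{chord} is an edge
$v_0\to v_\ell$ with weight $\mu(\omega)$ and sign $\sigma(\omega)$.

\begin{lemma}
\label{lem:passage}
If $B$ is a D-matrix, the chords of all passages form a game with matrix $B/K$.
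This is a D-matrix, its diagonal entries are at most twice those of $B$, and the
least eigenvalue of its symmetric part is at least that of the symmetric part of
$B$. Moreover, $\|\x\|_{B/K}^2\le2n\|\x\|_B^2$.
\end{lemma}

\begin{proof}
Each component of a balanced graph is strongly connected. Components contained in
$K$ affect neither the chords nor $B/K$, so we discard them. Forward and backward
walks then leave $K$ with probability one. Thus the chords at a node have the
same total incoming and outgoing weights as the original edges, and they form a
game once parallel chords of equal sign are merged.

Given $\x$ outside $K$, extend it to $\tilde\x$ by letting $\tilde x_v$, for
$v\in K$, be the expectation of $\sigma(\omega)x_{v_\ell}$ over the forward walk
$\omega$ from $v$ stopped on leaving $K$. Conditioning on the first step shows
that $B\tilde\x$ vanishes on $K$, and that for $i\notin K$ its $i^{\rm th}$ entry
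is $\sum\mu(\omega)\nabla_\omega\x$, summed over passages from $i$. This
identifies $B/K$ and bounds its diagonal. The identity
$\x\T(B/K)\x=\tilde\x\T B\tilde\x$ gives the eigenvalue bound, and hence
nonsingularity.

At most one passage in a two-sided walk contains the central edge. By
(\ref{eq:twosided}), the sum of $\mu(\omega)$ over all occurrences of $e$ in
passages is at most $w_e$. The last claim now follows from (\ref{eq:form}),
(\ref{eq:erase}) and $L(\omega)\le|K|+1\le n$.
\end{proof}

As in \cite{qs}, nodes are eliminated in decreasing order of index. Write
$B^{(k)}=B/\{k+1,\dots,n\}$ and $B^{(0)}=0$. Let $R_k$ and $R'_k$ be the
$k^{\rm th}$ rows of $B^{(k)}$ and of its transpose, and let $d_k>0$ be their
common $k^{\rm th}$ entry. One step of elimination reads
\begin{equation}
B^{(k)}-B^{(k-1)}=(R'_k)\T R_k/d_k .
\label{eq:step}
\end{equation}
Summing over $k$ gives $B=(Y')\T DY$, where $D={\rm diag}(d_k)$ and the unit
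lower triangular matrices $Y$ and $Y'$ have rows $R_k/d_k$ and $R'_k/d_k$.
Reversing the index order turns this into the usual LDU factorization.

Following the terminology of \cite{qs}, with a small change, a walk from $k\ge1$
is \emph{legal} if its interior nodes are greater than $k$ and its last node is
at most $k$. It is \emph{idle} if it ends at $k$ with sign $+1$, in which case
$\nabla_\omega=0$. Let $\Omega_k$ be the set of legal walks from $k$ that are not
idle. Lemma~\ref{lem:passage} gives
\begin{equation}
R_k=\sum_{\omega\in\Omega_k}\mu(\omega)\nabla_\omega,
\qquad
\frac{d_k}{2}\le\sum_{\omega\in\Omega_k}\mu(\omega)\le d_k ,
\label{eq:row}
\end{equation}
where the inequalities hold because $\nabla_\omega\one_k\in\{1,2\}$. The same
formulas in the reversed game give $R'_k$.

The \emph{fill pattern} of $A$ allows a non-zero entry $Y_{k,i}$, $i<k$, if the
graph of $A$ has a path from $k$ to $i$ with all interior nodes greater than $k$.
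For $Y'_{k,i}$ the path goes from $i$ to $k$. This is the pattern of the exact
factors in the absence of cancellation. Call a D-matrix $B$ on nodes $1,\dots,n$
\emph{compatible} with $A$ if, for each non-zero off-diagonal $B_{i,j}$, the
graph of $A$ has a path from $i$ to $j$ with all interior nodes greater than $n$.
By Lemma~\ref{lem:passage}, $A^{(n)}$ is compatible with $A$. Concatenating paths
yields the following form of the pattern property of \cite{qs}.

\begin{lemma}
\label{lem:pattern}
If $B$ is compatible with $A$, every linear combination of the vectors
$\nabla_\omega$, over legal walks from $k$ in the game of $B$, lies in the fill
pattern of row $k$ of $Y$. The same holds for $B\T$ and $Y'$.
\end{lemma}

\section{Proof of Incomplete Factorization of Linear Size}
\label{sec:proof}

This section shows that a few terms of (\ref{eq:row}), suitably reweighted, are
enough. Section~\ref{subsec:criterion} reduces the problem to a single block of
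rows. Sections~\ref{subsec:energy} and \ref{subsec:select} treat such a block in
an arbitrary ordering, and Section~\ref{subsec:ordering} bounds the resulting
size when the ordering is random.

\subsection{The Accuracy Criterion}
\label{subsec:criterion}

For a matrix $E$ on the same index set as a D-matrix $B$, let $|E|_B$ be the
least $\delta$ such that
\begin{displaymath}
|\y\T E\x|\le\delta\|\x\|_B\|\y\|_B\qquad\textrm{for all }\x,\y .
\end{displaymath}
Fix an ordering and \emph{levels} $N=n_0>n_1>\dots>n_h>n_{h+1}=0$. Put
\begin{equation}
A_t=A^{(n_t)},\qquad\gamma_t=\frac1{(t+1)(t+2)},\qquad
\|\x\|_*^2=\sum_{t=0}^h\gamma_t\|\x\|_{A_t}^2 .
\label{eq:norm}
\end{equation}
Since $\gamma_0=1/2$ and $\sum\gamma_t\le1$, Lemma~\ref{lem:passage} gives
\begin{equation}
\tfrac12\|\x\|_A^2\le\|\x\|_*^2\le2N\|\x\|_A^2 .
\label{eq:equiv}
\end{equation}
If $A$ is symmetric, then $\|\x\|_{A_t}\le\|\x\|_A$ by (\ref{eq:step}), and the
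factor $2N$ can be replaced by 1.

\begin{definition}
\label{def:accurate}
An $\eps$-incomplete factorization of $A$, for given ordering and levels, is a
nonsingular product $\hat A=(\hat Y')\T\hat D\hat Y$, with $\hat D$ diagonal and
$\hat Y,\hat Y'$ unit lower triangular and contained in the fill pattern of $A$,
such that
\begin{equation}
\|(I-\hat A^{-1}A)\x\|_*\le\eps\|\x\|_*\qquad\textrm{for all }\x .
\label{eq:goal}
\end{equation}
\end{definition}

The eigenvalue and convergence statements of Section~\ref{sec:intro} follow from
(\ref{eq:goal}) and (\ref{eq:equiv}). The next lemma is a version of the error
analysis in \cite{ckkpprs}.

\begin{lemma}
\label{lem:assemble}
Suppose $\hat A-A=\sum_tE_t$, where $E_t$ is supported on the first $n_t$ rows
and columns and $|E_t|_{A_t}\le\eps\gamma_t/2$. Then $\hat A$ is nonsingular and
satisfies (\ref{eq:goal}).
\end{lemma}

\begin{proof}
Let $S_t=(A_t+A_t\T)/2$ and $F=\sum\gamma_tS_t$, so that
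$\|\x\|_*=\|F^{1/2}\x\|_2$. Take $s\le t$ and a unit vector $\mathbf u$, and put
$\mathbf b=S_t^{1/2}\mathbf u$ and $\x=A^{-1}\mathbf b$. Since $\mathbf b$
vanishes beyond index $n_t$, we have $A_s\x=A_t\x=\mathbf b$. Hence
\begin{displaymath}
\x\T S_s\x=\x\T S_t\x=\x\T\mathbf b\le(\x\T S_t\x)^{1/2},
\end{displaymath}
and so $\|S_s^{1/2}A^{-1}S_t^{1/2}\|_2\le1$. Applying this to $A\T$ gives the
same bound for $s>t$. Let $W$ be the matrix obtained by stacking the blocks
$(\gamma_tS_t)^{1/2}$. Then $F=W\T W$ and
$\|WA^{-1}W\T\|_2\le\sum\gamma_t\le1$. Together with the Cauchy--Schwarz
inequality for $\sum_t\y\T E_t\x$, this gives
\begin{equation}
\|F^{1/2}A^{-1}F^{1/2}\|_2\le1,\qquad
\|F^{-1/2}(\hat A-A)F^{-1/2}\|_2\le\eps/2 .
\label{eq:F}
\end{equation}
Thus $H=A^{-1}(\hat A-A)$ has operator norm at most $\eps/2$ with respect to
$\|\cdot\|_*$, and $I-\hat A^{-1}A=(I+H)^{-1}H$ has norm at most $\eps$.
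\end{proof}

\begin{lemma}
\label{lem:block}
Let $B$ be a D-matrix and $K$ a set of its highest indices. Suppose that rows
$\hat R_k$ and numbers $z_k\ge1$ satisfy, for all $\x$,
\begin{equation}
\sum_{k\in K}\frac{(R_k\x)^2}{z_kd_k}\le c^2\|\x\|_B^2,\qquad
\sum_{k\in K}\frac{z_k((\hat R_k-R_k)\x)^2}{d_k}\le\delta^2\|\x\|_B^2 ,
\label{eq:block}
\end{equation}
and that $R'_k$ and $\hat R'_k$ satisfy the same inequalities with the same
$z_k$. Then $\hat P=\sum_{k\in K}(\hat R'_k)\T\hat R_k/d_k$ satisfies
$|\hat P-(B-B/K)|_B\le2c\delta+\delta^2$.
\end{lemma}

\begin{proof}
Put $\Delta_k=\hat R_k-R_k$ and $\Delta'_k=\hat R'_k-R'_k$. By (\ref{eq:step}),
the bilinear form of the error is
\begin{displaymath}
\sum_{k\in K}\frac{(R'_k\y)(\Delta_k\x)+(\Delta'_k\y)(R_k\x)
+(\Delta'_k\y)(\Delta_k\x)}{d_k}.
\end{displaymath}
Apply the Cauchy--Schwarz inequality to each of the three sums.
\end{proof}

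\subsection{The Energy of Legal Walks}
\label{subsec:energy}

Legal walks from different nodes can be nested in one another, so one traversal
of an edge may contribute to many rows. The following lemma pays for the nesting
by discounting each walk according to its number of distinct nodes.

\begin{lemma}
\label{lem:energy}
For every D-matrix $B$, in every ordering,
\begin{displaymath}
\sum_k\sum_{\omega\in\Omega_k}\frac{\mu(\omega)}{L(\omega)^3}(\nabla_\omega\x)^2
\le7\|\x\|_B^2 .
\end{displaymath}
\end{lemma}

\begin{proof}
Consider the two-sided walk around an edge $e$. Call a segment of it a
\emph{window} if it is a legal walk containing the central edge. Let
$u_1,u_2,\dots$ be the distinct non-home nodes of the backward walk, in order of
first appearance and beginning with its starting node. A window must start at the
first appearance of some $u_j$ that is smaller than $u_1,\dots,u_{j-1}$. It must
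end when the forward walk is first at a node that is at most $u_j$. Hence each
$j$ gives at most one window.

If $j<j'$ both give windows, then $u_{j'}<u_j$, so the second window contains the
first. It also starts at a node that is smaller than every node counted by $L$ in
the first. Thus different windows have different values of $L$. By
(\ref{eq:erase}) and (\ref{eq:twosided}), the left side of the lemma is at most
\begin{displaymath}
\sum_ew_e(\nabla_e\x)^2\,
E\Big[\sum_{\textrm{windows }\omega}\frac2{L(\omega)^2}\Big]
\le\frac{\pi^2}3\sum_ew_e(\nabla_e\x)^2=\frac{2\pi^2}3\|\x\|_B^2 ,
\end{displaymath}
and $2\pi^2/3<7$.
\end{proof}

\subsection{Selecting the Non-zero Entries}
\label{subsec:select}

Let $B$ be a D-matrix of dimension $n\ge2$, let $S=(B+B\T)/2$, and let
$K=\{\lfloor n/2\rfloor+1,\dots,n\}$. For $k\in K$, divide $\Omega_k$ into
\emph{groups} according to last node and sign. All walks of a group $g$ have the
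same vector $\nabla_\omega$, denoted $\nabla_g$. Put
\begin{displaymath}
\mu_g=\sum_{\omega\in g}\mu(\omega),\qquad
\lambda_g=\frac1{\mu_g}\sum_{\omega\in g}\mu(\omega)L(\omega)^3 .
\end{displaymath}
Jensen's inequality gives
$\mu_g/\lambda_g\le\sum_{\omega\in g}\mu(\omega)L(\omega)^{-3}$. By
Lemma~\ref{lem:energy},
\begin{equation}
\sum_{k\in K}\sum_{g\subset\Omega_k}\frac{\mu_g}{\lambda_g}(\nabla_g\x)^2
\le7\|\x\|_B^2 .
\label{eq:groups}
\end{equation}
For $k\in K$, consider the two numbers
\begin{displaymath}
\frac1{d_k}\sum_{g\subset\Omega_k}\mu_g\lambda_g
\qquad\textrm{and}\qquad
\sum_{g\subset\Omega_k}\frac{\mu_g}{\lambda_g}\nabla_gS^{-1}\nabla_g\T ,
\end{displaymath}
computed both for $B$ and for $B\T$. Let $z_k$ be the maximum of 1 and the two
values of the first number, and let $\tau_k$ be the sum of the two values of the
second. By the Cauchy--Schwarz inequality,
\begin{displaymath}
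(R_k\x)^2=\Big(\sum_{g\subset\Omega_k}\mu_g\nabla_g\x\Big)^2
\le z_kd_k\sum_{g\subset\Omega_k}\frac{\mu_g}{\lambda_g}(\nabla_g\x)^2 .
\end{displaymath}
So the first inequality in (\ref{eq:block}) holds with $c=\sqrt7$, for both $R_k$
and $R'_k$.

For the second inequality we use the following extension of the sparsification
theorem of Batson, Spielman and Srivastava \cite{bss}.

\begin{lemma}[Cohen, Nelson and Woodruff {\cite[Section 4]{cnw}}]
\label{lem:cnw}
Let $U$ and $V$ have the same number of rows, spectral norms at most $1$, and
squared Frobenius norms at most $r$, where $r\ge1$. For $0<\eta<1/2$, a
deterministic polynomial-time algorithm finds a non-negative diagonal matrix
$\Theta$ with $O(r/\eta^2)$ non-zero entries such that
$\|U\T\Theta V-U\T V\|_2\le\eta$.
\end{lemma}

Fix $0<\delta\le1$. For an integer $a\ge0$, let
$K^a=\{k\in K:2^a\le z_k<2^{a+1}\}$. If $K^a$ is not empty, form $U$ and $V$ with
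one row for each group $g\subset\Omega_k$, $k\in K^a$:
\begin{displaymath}
U_g=\sqrt{\frac{\mu_g\lambda_g}{z_kd_k}}\;\one_k\T,\qquad
V_g=\sqrt{\frac{\mu_g}{7\lambda_g}}\;\nabla_gS^{-1/2}.
\end{displaymath}
The columns of $U$ are orthogonal and have length at most 1, and $\|V\|_2\le1$ by
(\ref{eq:groups}). Both squared Frobenius norms are at most
$r_a=\sum_{k\in K^a}(1+\tau_k)$. Apply Lemma~\ref{lem:cnw} with
$\eta^2=\delta^28^{-a}/56$, and set
\begin{displaymath}
\hat R_k=\sum_{g\subset\Omega_k}\Theta_{g,g}\,\mu_g\nabla_g .
\end{displaymath}
Row $k$ of $U\T\Theta V-U\T V$ is $(7z_kd_k)^{-1/2}(\hat R_k-R_k)S^{-1/2}$. Since
$z_k^2\le4^{a+1}$, we obtain
\begin{displaymath}
\sum_{k\in K^a}\frac{z_k((\hat R_k-R_k)\x)^2}{d_k}
\le7\cdot4^{a+1}\eta^2\|\x\|_B^2=2^{-a-1}\delta^2\|\x\|_B^2 .
\end{displaymath}
Summing over $a$ gives the second inequality in (\ref{eq:block}). The number of
groups kept for $K^a$ is $O(8^ar_a/\delta^2)$, and $8^a\le z_k^3$ on $K^a$. The
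rows $\hat R'_k$ are obtained from $B\T$ in the same way.

All these quantities can be computed in polynomial time. Indeed, $L(\omega)^3$ is
the number of ordered triples of nodes that all occur among
$v_0,\dots,v_{\ell-1}$. By inclusion and exclusion, it suffices to find the total
$\mu$-weight of those walks in $g$ for which $v_0,\dots,v_{\ell-1}$ avoid a given
set of at most three nodes. This is $B_{k,k}$ times an absorption probability of
a Markov chain on (node, sign) pairs, and is found by solving a linear system. As
$2\sqrt7+1<7$, Lemma~\ref{lem:block} now yields the following.

\begin{lemma}
\label{lem:select}
In polynomial time one can find rows $\hat R_k,\hat R'_k$, $k\in K$, that are
non-negative combinations of the vectors $\nabla_\omega$ of legal walks from $k$
in the games of $B$ and $B\T$, respectively, such that
$|\hat P-(B-B/K)|_B\le7\delta$. Their total number of non-zero entries is
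\begin{displaymath}
O\Big(\delta^{-2}\sum_{k\in K}z_k^3(1+\tau_k)\Big).
\end{displaymath}
\end{lemma}

\subsection{Random Ordering}
\label{subsec:ordering}

A walk may take arbitrarily many steps inside a random half of the nodes, but it
is unlikely to visit many distinct nodes before it leaves. This is why the
estimates above use $L(\omega)$ instead of $\ell(\omega)$.

\begin{lemma}
\label{lem:moment}
If the $n\ge2$ nodes of a D-matrix are ordered uniformly at random, then
$E[\sum_{k\in K}z_k^3(1+\tau_k)]=O(n)$, with an absolute constant.
\end{lemma}

\begin{proof}
Since $|K|\le2n/3$, any $j$ given distinct nodes all lie in $K$ with probability
at most $(2/3)^j$. For a node $v$, let $\Lambda_v$ and $\Lambda'_v$ be the numbers
of distinct nodes that a forward and a backward walk from $v$ visit before first
being outside $K$. The walks are independent of the ordering, so
$P[\Lambda_v\ge j]\le(2/3)^j$, and likewise for $\Lambda'_v$. By Jensen's
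inequality, the variable
\begin{displaymath}
\zeta_v=1+E[\Lambda_v^3+(\Lambda'_v)^3\mid\textrm{ordering}]
\end{displaymath}
satisfies $E[\zeta_v^6]\le c_0^2$ for an absolute constant $c_0$.

Cut the forward walk from $k\in K$ at its returns to $k$, and stop it when it
falls below $k$. The first piece that is not idle is distributed on $\Omega_k$ in
proportion to $\mu$, and its value of $L$ is at most $\Lambda_k$. The same
applies to the backward walk. By (\ref{eq:row}), $z_k\le\zeta_k$. In particular,
$E[\sum_{k\in K}z_k^3]\le c_0n$.

Next put $\rho_e=\nabla_eS^{-1}\nabla_e\T$. These numbers do not depend on the
ordering, and (\ref{eq:form}) gives
$\sum_ew_e\rho_e={\rm tr}(2SS^{-1})=2n$. Taking the trace against $S^{-1}$ in
(\ref{eq:erase}) gives
$\nabla_\omega S^{-1}\nabla_\omega\T\le2L(\omega)\sum_p\rho_{e_p}$. So the part
of $\tau_k$ that comes from $B$ is at most
$2\sum_{\omega\in\Omega_k}\mu(\omega)\sum_p\rho_{e_p}$.

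Use the windows from the proof of Lemma~\ref{lem:energy}. If a window starts at
$u_j\in K$, then $u_1,\dots,u_j$ all lie in $K$. By (\ref{eq:twosided}), the
contribution of $B$ to $E[\sum_{k\in K}z_k^3\tau_k]$ is therefore at most
\begin{displaymath}
2\sum_ew_e\rho_e\sum_{j\ge1}
E\big[\zeta_{u_j}^3\,;\;u_1,\dots,u_j\textrm{ exist and lie in }K\big],
\end{displaymath}
where the expectation is over the ordering and the independent two-sided walk
around $e$, restricted to the indicated event. Conditionally on that walk, the
Cauchy--Schwarz inequality bounds the $j^{\rm th}$ term by $c_0(2/3)^{j/2}$. The
total is $O(n)$. The contribution of $B\T$ is bounded in the same way.
\end{proof}

We can now assemble the factorization.

\begin{theorem}
\label{thm:random}
Let $A$ be a D-matrix, let $0<\eps\le1/2$, and take the levels
$n_{t+1}=\lfloor n_t/2\rfloor$. Given an ordering, a deterministic
polynomial-time algorithm computes an $\eps$-incomplete factorization of $A$. If
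the ordering is uniformly random, the expected number of non-zero entries of the
factors is $O(N/\eps^2)$, with an absolute constant. If $A$ is symmetric, then
$\hat Y'=\hat Y$, $\hat D$ is positive, and
$(1-\eps)\hat A\preceq A\preceq(1+\eps)\hat A$.
\end{theorem}

\begin{proof}
For $t<h$, apply Lemma~\ref{lem:select} to $B=A_t$ with
$\delta=\eps\gamma_t/14$, and call the result $\hat P_t$. The last level has one
node, and we put $\hat P_h=A_h$. Let $\hat A=\sum_t\hat P_t$. Since
$A=\sum_t(A_t-A_{t+1})$, Lemma~\ref{lem:assemble} gives (\ref{eq:goal}).

By construction $\hat A=(\hat R')\T D^{-1}\hat R$, where $\hat R$ and $\hat R'$
are lower triangular. They lie in the fill pattern by Lemma~\ref{lem:pattern}.
Their diagonal entries are non-zero because $\hat A$ is nonsingular, and moving
these entries into the middle factor gives the form in
Definition~\ref{def:accurate}.

The matrix $A_t$ is determined, up to labeling, by the set of the first $n_t$
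nodes. Conditionally on that set, their order is uniform. By
Lemma~\ref{lem:moment}, the expected size is
\begin{displaymath}
O\Big(\sum_t\frac{n_t}{\eps^2\gamma_t^2}\Big)
=O\Big(\frac N{\eps^2}\sum_t\frac{(t+2)^4}{2^t}\Big)=O(N/\eps^2).
\end{displaymath}
If $A$ is symmetric, take $\hat R'=\hat R$. Then $\hat A$ is positive definite,
and the last claim is the eigenvalue bound implied by (\ref{eq:goal}).
\end{proof}

\section{Building the Preconditioner in Nearly Linear Time}
\label{sec:fast}

The construction of Section~\ref{sec:proof} works with exact Schur complements,
which may be dense. This section replaces them by sparse approximations, replaces
exact probabilities by simulation, and chooses the ordering so that the walks are
short.

Assume that $A+A\T$ has condition number $N^{O(1)}$. We may also assume that $N$
is large and $\eps\ge N^{-1/2}$, since otherwise exact elimination meets the
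claimed bounds. The phrase \emph{with high probability} means with probability at
least $1-N^{-c}$ for any prescribed constant $c$. Every accuracy parameter $\eta$
below is at least $N^{-O(1)}$.

\subsection{Perturbation and Sparsification}
\label{subsec:tools}

We first record that elimination does not amplify a small error. Estimates of
this kind also appear in the analysis of directed elimination in \cite{ps}.

\begin{lemma}
\label{lem:perturb}
If $B$ is a D-matrix and $B'$ is any matrix with $|B'-B|_B\le\delta<1$, then
$|B'/K-B/K|_{B/K}\le\delta/(1-\delta)$ for every proper subset $K$ of the nodes.
\end{lemma}

\begin{proof}
The symmetric part of $B'$ is positive definite, so $B'/K$ exists. Given $\x$ and
$\y$ outside $K$, choose extensions $\tilde\x,\tilde\x'$ of $\x$ and $\tilde\y$
of $\y$ such that $B\tilde\x$, $B'\tilde\x'$ and $B\T\tilde\y$ vanish on $K$.
Then
\begin{displaymath}
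\y\T(B'/K-B/K)\x=\tilde\y\T(B'-B)\tilde\x',
\end{displaymath}
and $\|\tilde\x\|_B=\|\x\|_{B/K}$, $\|\tilde\y\|_B=\|\y\|_{B/K}$. The vector
$\mathbf u=\tilde\x'-\tilde\x$ is supported on $K$, so
$\|\mathbf u\|_B^2=\mathbf u\T(B-B')\tilde\x'
\le\delta\|\mathbf u\|_B\|\tilde\x'\|_B$. Hence
$\|\tilde\x'\|_B\le\|\tilde\x\|_B/(1-\delta)$, which proves the claim.
\end{proof}

We use two known algorithms. Each takes a graph with $n$ nodes, $m'$ edges and a
polynomially bounded ratio of weights, and assigns new weights $\hat w_e\ge0$ to
its edges. Each succeeds with high probability in $n$. We only call them with
$n=\Omega(N^{1/3})$, so these conditions may be read in terms of $N$. Write
$Q(\x)=\sum_ew_e(x_i-x_j)^2$, where $i$ and $j$ are the ends of $e$.
\begin{itemize}
\item[(S1)]
For a balanced directed graph, one can find in expected time $\tilde O(m')$ a
balanced reweighting with $O(n\eta^{-2}\log n)$ edges such that
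\begin{displaymath}
\Big|\sum_{e:\,i\to j}(\hat w_e-w_e)y_i(x_i-x_j)\Big|\le\eta\sqrt{Q(\x)Q(\y)}
\end{displaymath}
for all $\x,\y$ \cite[Theorem 1.3]{pszz}.
\item[(S2)]
For an undirected graph, one can find in time $\tilde O(m'+n\eta^{-5.5})$ a
reweighting with $O(n/\eta^2)$ edges whose form $\hat Q$ satisfies
$|\hat Q-Q|\le\eta Q$. To do so, reduce to $\tilde O(n/\eta^2)$ edges by
\cite{ss}, and then apply \cite[Theorem 1]{jrt}, which takes time
$\tilde O(\eta^{-3.5})$ per edge.
\end{itemize}
Both extend to signed edges by the usual double cover \cite{gremban}. Replace
node $v$ by two nodes $(v,\pm1)$, and an edge $e$ from $i$ to $j$ by the two
edges from $(i,s)$ to $(j,s\sigma_e)$. Sparsify the cover, and give $e$ the mean
of the new weights of its two copies. This preserves balance. Testing with the
vectors $(v,s)\mapsto sx_v$ gives the same inequalities with $x_i-\sigma_ex_j$ in
place of $x_i-x_j$.

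Suppose the quadratic form of a D-matrix $B$ is within a constant factor of that
of a Schur complement of $A$. To \emph{round} $B$, move its off-diagonal entries
toward zero, and its diagonal entries upward, to multiples of
$N^{-c_1}\max_iA_{i,i}$. This preserves (\ref{eq:dominant}) and creates no
off-diagonal entry. By Lemma~\ref{lem:passage} and the assumption on $A$, the
error in $|\cdot|_B$ is below any prescribed inverse power of $N$ when the
constant $c_1$ is large, and the game of the rounded matrix has a polynomially
bounded ratio of weights.

To \emph{thin} $B$, round it, apply (S1) to its game, and round the matrix of the
new game. With suitable constants, the result is a rounded D-matrix $B'$ with
$\tilde O(n/\eta^2)$ non-zero entries, no new off-diagonal entry, and
$|B'-B|_B\le\eta$.

\subsection{Sampling Short Walks}
\label{subsec:sample}

A set $K$ of nodes of a D-matrix $B$ is \emph{$\theta$-light} if, from each node
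of $K$, a forward step stays in $K$ with probability at most $\theta$, and so
does a backward step. A $\frac14$-light set of size $\lceil n/64\rceil$ can be
found in expected linear time, as in \cite{lps}\cite{ckkpprs}. Pick each node
with probability $1/32$, and discard the picked nodes that violate one of the two
conditions. By Markov's inequality a picked node is discarded with probability at
most $1/4$. The expected number left is at least $3n/128$, so at least $n/64$ are
left with probability at least $1/128$. Repeat until this happens, and take a
subset of the required size.

Let $K$ be $\frac12$-light. Let $\mathcal W$ be a family of walks whose interior
nodes lie in $K$ and all of whose edges touch $K$. Put
\begin{displaymath}
r(\omega)=\sum_p\frac1{w_{e_p}},\qquad b_\omega(\x)=\sum_p|\nabla_{e_p}\x| .
\end{displaymath}
For a two-sided walk to show a member of $\mathcal W$ of length $\ell$ in a given
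position, at least $\ell-3$ of its random steps must go from $K$ to $K$. By
(\ref{eq:twosided}),
\begin{equation}
\sum_{\omega\in\mathcal W,\ \ell(\omega)=\ell}\ \sum_{p:\,e_p=e}\mu(\omega)
\le8\ell2^{-\ell}w_e .
\label{eq:load}
\end{equation}
The Cauchy--Schwarz inequality and (\ref{eq:form}) then give
\begin{equation}
b_\omega(\x)^2\le2\ell(\omega)r(\omega)\|\x\|_B^2,\qquad
\sum_{\omega\in\mathcal W,\ \ell(\omega)=\ell}\mu(\omega)b_\omega(\x)^2
\le16\ell^22^{-\ell}\|\x\|_B^2 .
\label{eq:b}
\end{equation}
Summed over all $\ell$, the last bound is $96\|\x\|_B^2$.

The sampling procedure is as follows. Let $\Gamma=\lceil c_2\log N\rceil$ and
$M=\lceil c_2\Gamma\eta^{-2}\log N\rceil$ for a large constant $c_2$. For every
edge $e$ touching $K$ and all $1\le p\le\ell\le\Gamma$, perform $M$ independent
trials. A trial extends $e$ by $p-1$ backward steps and $\ell-p$ forward steps,
and records the result if it is a member of $\mathcal W$ of length $\ell$. Let
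$\tilde\mu(\omega)$ be the number of times that $\omega$ is recorded, divided by
$Mr(\omega)$. The work is $\tilde O(\eta^{-2})$ per edge touching $K$.

\begin{lemma}
\label{lem:sample}
Let $0<\eta\le1$. Each of the following holds with high probability.
\begin{enumerate}
\item
For every edge $e$,
$\big|\sum_{\omega\in\mathcal W}\sum_{p:\,e_p=e}
(\tilde\mu(\omega)-\mu(\omega))\big|\le\eta w_e$.
\item
Let $\|\cdot\|_\circ$ be an inner product norm, and let $X_\omega$ be fixed
matrices with $|\y\T X_\omega\x|\le a_\omega(\y)b_\omega(\x)$, where
\begin{displaymath}
a_\omega(\y)^2\le2\ell(\omega)r(\omega)\|\y\|_\circ^2,\qquad
\sum_{\omega\in\mathcal W}\mu(\omega)a_\omega(\y)^2\le96\|\y\|_\circ^2 .
\end{displaymath}
Then
$\big|\sum_{\omega\in\mathcal W}(\tilde\mu(\omega)-\mu(\omega))\,
\y\T X_\omega\x\big|\le\eta\|\y\|_\circ\|\x\|_B$ for all $\x,\y$.
\end{enumerate}
\end{lemma}

\begin{proof}
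By (\ref{eq:twosided}), a walk $\omega\in\mathcal W$ of length at most $\Gamma$
is recorded $M\mu(\omega)r(\omega)$ times in expectation, so
$E[\tilde\mu(\omega)]=\mu(\omega)$. By (\ref{eq:load}), (\ref{eq:b}) and the
Cauchy--Schwarz inequality, the longer walks contribute at most half of the
allowed error in each claim.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. Let $Z_i$ be
independent matrices of size at most $N\times N$, with mean zero and norm at most
$\beta$, such that $\sum E[Z_iZ_i\T]$ and $\sum E[Z_i\T Z_i]$ have norm at most
$\nu$. Then
\begin{displaymath}
P\Big[\big\|\textstyle\sum_iZ_i\big\|_2\ge s\Big]
\le2N\exp\big(-s^2/(2\nu+2\beta s/3)\big).
\end{displaymath}

In the first claim, a trial contributes between 0 and $w_e/M$, by the definition
of $r(\omega)$. The total mean is at most $16w_e$ by (\ref{eq:load}). After
dividing by $w_e$ and centering, we may take $\beta=1/M$ and $\nu=16/M$.

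In the second claim, use orthonormal coordinates for the two norms. A trial that
records $\omega$ contributes $Z=X_\omega/(Mr(\omega))$. Then
$\|Z\|_2\le2\Gamma/M$ and
\begin{displaymath}
\|Z\T\y\|_2^2\le\frac{2\Gamma a_\omega(\y)^2}{M^2r(\omega)},\qquad
\|Z\x\|_2^2\le\frac{2\Gamma b_\omega(\x)^2}{M^2r(\omega)} .
\end{displaymath}
Multiply by $M\mu(\omega)r(\omega)$ and sum over $\omega$. After centering, we
may take $\beta=4\Gamma/M$ and $\nu=192\Gamma/M$. In both cases the result
follows with $s=\eta/2$.
\end{proof}

By (\ref{eq:b}), the second claim may always be used with $a_\omega=b_\omega$ and
$\|\cdot\|_\circ=\|\cdot\|_B$.

\subsection{The Rows of the Factors}
\label{subsec:rows}

Let $B$ be rounded, and let its highest indices form a $\frac14$-light set $K$.
The one-step walks that leave $K$ show, by (\ref{eq:row}), that
$d_k\ge B_{k,k}/2$ for $k\in K$. Sample the family
$\mathcal W=\bigcup_{k\in K}\Omega_k$ with $\eta\le1/15$, and put
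$\tilde R_k=\sum_{\omega\in\Omega_k}\tilde\mu(\omega)\nabla_\omega$ and
$\tilde d_k=\tilde R_k\one_k$.

Apply Lemma~\ref{lem:sample} with $X_\omega=\one_k\nabla_\omega$ and
$a_\omega(\y)=|y_k|$ for $\omega\in\Omega_k$, and with
$\|\y\|_\circ^2=\sum_{k\in K}d_ky_k^2$ for $\y\in\mathbb R^K$. Its hypotheses
follow from $r(\omega)\ge1/B_{k,k}\ge1/(2d_k)$ and (\ref{eq:row}). Apply it again
with $X_\omega=\nabla_\omega\T\nabla_\omega$ and $a_\omega=b_\omega$. The two
conclusions give
\begin{equation}
\sum_{k\in K}\frac{((\tilde R_k-R_k)\x)^2}{d_k}\le\eta^2\|\x\|_B^2,\qquad
\sum_{\omega\in\mathcal W}\tilde\mu(\omega)(\nabla_\omega\x)^2\le97\|\x\|_B^2 .
\label{eq:sampled}
\end{equation}
Taking $\x=\one_k$ in the first gives $|\tilde d_k-d_k|\le2\eta d_k$.

These rows are too dense, and we compress them with an \emph{undirected}
sparsifier. Introduce a new node $k'$ for each $k\in K$. For each recorded walk
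$\omega\in\Omega_k$, join $k'$ to the last node of $\omega$ by an edge with sign
$\sigma(\omega)$ and weight $\tilde\mu(\omega)$. Since $B$ is rounded, the ratio
of these weights is polynomially bounded. The quadratic form of this signed
bipartite graph is
\begin{displaymath}
Q(\xi)=\sum_{k\in K}\sum_{\omega\in\Omega_k}
\tilde\mu(\omega)\big(\xi_{k'}-\sigma(\omega)\xi_{v_\ell}\big)^2 .
\end{displaymath}
Apply (S2) to obtain weights $\hat\mu$, of which $O(n/\eta^2)$ are non-zero, and
put $\hat R_k=\sum_{\omega\in\Omega_k}\hat\mu(\omega)\nabla_\omega$.

Let $\xi$ equal $\x$ on the old nodes and $x_k$ on $k'$. Let $\psi$ equal zero on
the old nodes and $y_k$ on $k'$. Then $Q(\xi)\le97\|\x\|_B^2$ by
(\ref{eq:sampled}), and
$Q(\psi)\le\sum_k\tilde d_ky_k^2\le2\|\y\|_\circ^2$. The bilinear forms of
$\hat Q$ and $Q$ differ at $(\psi,\xi)$ by at most $\eta\sqrt{Q(\psi)Q(\xi)}$.
This says that
\begin{displaymath}
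\Big|\sum_{k\in K}y_k(\hat R_k-\tilde R_k)\x\Big|\le14\eta\|\y\|_\circ\|\x\|_B .
\end{displaymath}
Also
$(R_k\x)^2/d_k\le\sum_{\omega\in\Omega_k}\mu(\omega)b_\omega(\x)^2$ by
(\ref{eq:row}). Therefore (\ref{eq:block}) holds with $z_k=1$, $c=10$ and
$\delta=15\eta$.

Compute $\hat R'_k$ from $B\T$ in the same way. The exact $d_k$ is not available,
so we use $\tilde d_k$. Since $|1/\tilde d_k-1/d_k|\le4\eta/d_k$, this changes
the matrix $\hat P$ of Lemma~\ref{lem:block} by at most $4\eta(c+\delta)^2$ in
$|\cdot|_B$. Rescaling $\eta$ by a constant gives the following lemma.

\begin{lemma}
\label{lem:rows}
Let $B$ and $K$ be as above, let $B$ have $m'$ non-zero entries, and let
$0<\eta\le1$. In time $\tilde O(m'\eta^{-2}+n\eta^{-5.5})$ one can find
$\hat P=\sum_{k\in K}(\hat R'_k)\T\hat R_k/\tilde d_k$ such that, with high
probability, $|\hat P-(B-B/K)|_B\le\eta$. The rows are combinations of the
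vectors $\nabla_\omega$ of legal walks and have $O(n/\eta^2)$ non-zero entries in
total.
\end{lemma}

\subsection{The Remaining Matrix}
\label{subsec:remaining}

We also need a sparse approximation of $B/K$. Algorithms for this task are given
in \cite{ckkpprs}\cite{ps}; we give one based on the same walks, which handles
signs and keeps track of the fill pattern. Sampling the chords independently
would destroy balance. Instead, whenever we add a chord, we remove its weight
from the edges of its passage.

\begin{lemma}
\label{lem:reduce}
Let $B$ be a D-matrix with $m'$ non-zero entries whose symmetric part has
condition number $N^{O(1)}$, let $K$ be a $\frac14$-light proper subset of its
nodes, and let $N^{-O(1)}\le\delta\le1/2$. In time $\tilde O(m'/\delta^2)$ one
can find, with high probability, a D-matrix $B'$ on the nodes outside $K$ with
$|B'-B/K|_{B/K}\le\delta$. Each non-zero off-diagonal entry of $B'$ joins the
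ends of a passage of $B$.
\end{lemma}

\begin{proof}
Let $J=\lceil c_3\log N\rceil$ for a large constant $c_3$, and let
$\eta=\delta/(6J)$. We construct D-matrices $C_0=B,C_1,\dots,C_J$, in each of
which $K$ is $\frac12$-light. Given $C_j$, sample the family of its passages of
length at least 2. For each recorded passage $\omega$, add an edge
$v_0\to v_\ell$ with sign $\sigma(\omega)$ and weight $\tilde\mu(\omega)/2$, and
subtract $\tilde\mu(\omega)/2$ from the weight of each edge of $\omega$, once per
occurrence. Balance is preserved exactly. The new matrix is
\begin{displaymath}
C_{j+1}=C_j+\frac12\sum_\omega\tilde\mu(\omega)X_\omega,\qquad
X_\omega=\one_{v_0}\nabla_\omega-\sum_p\one_{v_{p-1}}\nabla_{e_p}.
\end{displaymath}

If $e$ touches $K$, then with probability one the central edge of the two-sided
walk around $e$ lies in exactly one passage, and that passage has length at least
2. Hence $\sum_\omega\sum_{p:\,e_p=e}\mu(\omega)=w_e$. By the first claim of
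Lemma~\ref{lem:sample}, the new weight of $e$ lies between $(1-\eta)w_e/2$ and
$(1+\eta)w_e/2$, so the new graph is a game. No new edge touches $K$, so passing
to the game of $C_{j+1}$ does not alter the edges at $K$. Since
$((1+\eta)/(1-\eta))^J\le2$, the set $K$ stays $\frac12$-light.

The same identity and Lemma~\ref{lem:passage} give
$\sum_\omega\mu(\omega)X_\omega=C_j/K-C_j$. In the notation used for
(\ref{eq:erase}),
\begin{displaymath}
|\y\T X_\omega\x|
=\Big|\sum_p(\bar y_0-\bar y_{p-1})(\bar x_{p-1}-\bar x_p)\Big|
\le b_\omega(\y)b_\omega(\x).
\end{displaymath}
Let $\bar C=(C_j+C_j/K)/2$, which is a D-matrix. The second claim of
Lemma~\ref{lem:sample} gives $|C_{j+1}-\bar C|_{C_j}\le\eta/2$. Since
$\|\x\|_{C_j}^2\le2\|\x\|_{\bar C}^2$, we get
$|C_{j+1}-\bar C|_{\bar C}\le\eta$. In particular $C_{j+1}$ is a D-matrix.

Now $\bar C/K=C_j/K$, so Lemma~\ref{lem:perturb} gives
$|C_{j+1}/K-C_j/K|_{C_j/K}\le2\eta$. Summing over the rounds,
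\begin{displaymath}
|C_J/K-B/K|_{B/K}\le2\eta J(1+2\eta)^J\le\delta/2 .
\end{displaymath}

Let $B'$ be the principal submatrix of $C_J$ outside $K$. It is a D-matrix with
the stated pattern, and
$B'-C_J/K=\sum\mu(\omega)\sigma(\omega)\one_{v_0}\one_{v_\ell}\T$, summed over
the passages of $C_J$ of length at least 2. The spectral norm of this sum is at
most the total weight of the edges entering $K$, which is at most
$(2/3)^J\,{\rm tr}\,B$. By the assumption on the condition number and
Lemma~\ref{lem:passage}, this contributes at most $\delta/2$ in $|\cdot|_{B/K}$
when $c_3$ is large. Each round performs $\tilde O(m'/\delta^2)$ trials, since
the number of edges touching $K$ does not grow.
\end{proof}

\subsection{The Complete Algorithm}

The pieces are combined in Algorithm~\ref{alg:main}, where $\delta=\eps/8$.

\begin{algorithm}
\label{alg:main}
Incomplete factorization of a D-matrix.
\rm
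\begin{enumerate}
\item
Put $G_0=A$, $n_0=N$ and $t=0$. Thin $A$ to obtain $B_0$ with
$|B_0-G_0|_{G_0}\le\delta\gamma_0$.
\item
While $n_t>N^{1/3}$, do the following.
\begin{enumerate}
\item
Find a $\frac14$-light set $K_t$ of $\lceil n_t/64\rceil$ nodes of $B_t$. Give
them the highest of the indices $1,\dots,n_t$, and put $n_{t+1}=n_t-|K_t|$.
\item
Compute $\hat P_t$ by Lemma~\ref{lem:rows} with $\eta=\delta\gamma_t$.
\item
Let $G_{t+1}$ denote $B_t/K_t$, which is not formed. By Lemma~\ref{lem:reduce}
followed by thinning, each with accuracy $\delta\gamma_{t+1}/3$, compute
$B_{t+1}$ with $|B_{t+1}-G_{t+1}|_{G_{t+1}}\le\delta\gamma_{t+1}$. Increase $t$
by one.
\end{enumerate}
\item
Put $h=t$, factor $\hat P_h=B_h$ exactly, and return $\hat A=\sum_t\hat P_t$ in
factored form.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:fast}
Let $A$ be a D-matrix such that $A+A\T$ has condition number $N^{O(1)}$, and let
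$0<\eps\le1/2$. In time $\tilde O(m+N\eps^{-5.5})$ one can compute, with high
probability, an ordering, levels, and an $\eps$-incomplete factorization of $A$
with $O(N/\eps^2)$ non-zero entries.
\end{theorem}

\begin{proof}
For $s\le t$, Lemma~\ref{lem:perturb} shows that the quadratic form of
$B_s^{(n_t)}$ is within a factor $1\pm2\delta\gamma_s$ of that of
$G_s^{(n_t)}$. Also $G_0^{(n_t)}=A_t$, and $G_s^{(n_t)}=B_{s-1}^{(n_t)}$ for
$s\ge1$. Since $\sum_s2\delta\gamma_s\le1/8$, the forms of $G_t$ and $B_t$ are
within a factor 2 of that of $A_t$. The argument uses only the steps already
performed, so by induction it justifies every use of rounding and of
Lemma~\ref{lem:reduce}.

With $G_{h+1}=0$ we have $\hat A-A=\sum_tE_t$, where
\begin{displaymath}
E_t=(B_t-G_t)+\big(\hat P_t-(B_t-G_{t+1})\big).
\end{displaymath}
Each of the two terms is at most $2\delta\gamma_t$ in $|\cdot|_{A_t}$. Thus
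$|E_t|_{A_t}\le\eps\gamma_t/2$, and Lemma~\ref{lem:assemble} gives
(\ref{eq:goal}). By induction every $B_t$ is compatible with $A$, so
Lemma~\ref{lem:pattern} gives the pattern property. The factors are normalized as
in the proof of Theorem~\ref{thm:random}.

Since $n_t\le(63/64)^tN$, the size is
$O(N^{2/3}+\sum_tn_t\eps^{-2}\gamma_t^{-2})=O(N/\eps^2)$. There are $O(\log N)$
levels, so $1/\gamma_t=O(\log^2N)$. The first step takes time $\tilde O(m)$ and
the last takes $O(N)$. The matrix $B_t$ has $\tilde O(n_t/\eps^2)$ non-zero
entries, so level $t$ takes time $\tilde O(n_t\eps^{-4}+n_t\eps^{-5.5})$.

A step with a bound on its expected time is restarted when it exceeds twice that
bound, at most $O(\log N)$ times, and the whole computation is abandoned if it
exceeds the stated time. A union bound over the randomized steps completes the
proof.
\end{proof}

\section{Comparison with Other Factorizations}
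\label{sec:compare}

This section relates our accuracy criterion to that of \cite{ckkpprs}, and then
shows that no triangular factorization meets it with asymptotically fewer entries
in the worst case.

Theorem 1.1 of \cite{ckkpprs} provides a symmetric matrix $F$, within a
polynomial factor of the symmetric part of the Laplacian, for which (with
pseudoinverses)
\begin{displaymath}
\|F^{-1/2}(\hat A-A)F^{-1/2}\|_2\le\eps,\qquad
\hat A\T F^{-1}\hat A\succeq F/O(\log^2N).
\end{displaymath}
For both of our constructions, (\ref{eq:equiv}) and (\ref{eq:F}) give the
polynomial comparison and the first inequality. By (\ref{eq:F}) the least
singular value of $F^{-1/2}\hat AF^{-1/2}$ is at least $1-\eps/2$, which gives
the second inequality with a constant in place of $\log^2N$. The reduction in
size is therefore not due to a weaker notion of approximation.

For the lower bound, let $\one$ be the all-ones vector and take
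$A=(N+1)I-\one\one\T$. This is a symmetric D-matrix and is unchanged by
reordering. From $A^{-1}=(I+\one\one\T)/(N+1)$ we find
\begin{displaymath}
A^{(k)}=(N+1)\Big(I-\frac{\one\one\T}{k+1}\Big)
\end{displaymath}
in dimension $k$. Suppose that $\hat A=(\hat Y')\T\hat D\hat Y$ is an
$\eps$-incomplete factorization with $\eps\le1/8$. Since $A$ is symmetric,
$I-\hat A^{-1}A$ has operator norm at most $\sqrt2\eps$ with respect to
$\|\cdot\|_A$. Hence $A^{-1}\hat A-I$ has operator norm at most $2\eps$, that is,
$|\hat A-A|_A\le2\eps$. By Lemma~\ref{lem:perturb},
\begin{equation}
|\hat A^{(k)}-A^{(k)}|_{A^{(k)}}\le3\eps .
\label{eq:lower}
\end{equation}

Row $k$ of $\hat A^{(k)}$ is a multiple of row $k$ of $\hat Y$. Let this row have
$s\ge1$ non-zero entries, and let $\x$ be the indicator vector of the other $k-s$
positions in $\{1,\dots,k\}$. Then $\one_k\T\hat A^{(k)}\x=0$ and
$\|\one_k\|_{A^{(k)}}^2\le N+1$, while
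\begin{displaymath}
|\one_k\T A^{(k)}\x|=(N+1)\frac{k-s}{k+1},\qquad
\|\x\|_{A^{(k)}}^2=(N+1)\frac{(k-s)(s+1)}{k+1}.
\end{displaymath}
Substituting into (\ref{eq:lower}) gives $(k-s)/(k+1)\le9\eps^2(s+1)$, or
equivalently
\begin{displaymath}
1\le(s+1)\Big(9\eps^2+\frac1{k+1}\Big).
\end{displaymath}
As $s+1\le2s$, we have proved the following.

\begin{theorem}
\label{thm:lower}
Let $A=(N+1)I-\one\one\T$ and $0<\eps\le1/8$. In every $\eps$-incomplete
factorization of $A$, for any ordering and levels, row $k$ of $\hat Y$ has at
least $\min(k,\eps^{-2})/20$ non-zero entries. In particular, for
$\eps\ge N^{-1/2}$ the factors have $\Omega(N/\eps^2)$ non-zero entries.
\end{theorem}

\section{Extensions}
\label{sec:extension}

Two further classes of matrices reduce to D-matrices. We describe the reductions
and then list the questions that this paper leaves open.

\subsection{M-matrices and H-matrices}

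The comparison matrix $\langle A\rangle$ of a real matrix $A$ has diagonal
entries $|A_{i,i}|$ and off-diagonal entries $-|A_{i,j}|$. We call $A$ an
\emph{H-matrix} if $\langle A\rangle$ is nonsingular and has a non-negative
inverse. This includes every nonsingular M-matrix, whether or not it is
diagonally dominant.

The vectors $\mathbf u=\langle A\rangle^{-1}\one$ and
$\mathbf v=(\langle A\rangle\T)^{-1}\one$ are positive. Let $U={\rm diag}(u_i)$
and $V={\rm diag}(v_i\,{\rm sign}\,A_{i,i})$. The matrix $B=VAU$ has a positive
diagonal, and the row and column sums of $\langle B\rangle$ are the entries of
$\mathbf v$ and $\mathbf u$. So $B$ is a D-matrix with the same graph as $A$.

Apply Theorem~\ref{thm:random} to $B$, and put $\hat A=V^{-1}\hat BU^{-1}$. The
diagonal matrices can be absorbed in the factors without changing their patterns,
and $\hat A^{-1}A=U\hat B^{-1}BU^{-1}$. This gives the following corollary.

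\begin{corollary}
Let $A$ be a real H-matrix, ordered uniformly at random, and let $0<\eps\le1/2$.
In polynomial time one can compute triangular factors in the fill pattern of $A$,
with $O(N/\eps^2)$ non-zero entries in expectation, whose product $\hat A$
satisfies (\ref{eq:goal}) in the norm $\|U^{-1}\x\|_*$, where $\|\cdot\|_*$ is
formed from $B$. In particular, all eigenvalues of $\hat A^{-1}A$ are within
$\eps$ of $1$.
\end{corollary}

\subsection{Eulerian Laplacians}

A strongly connected Eulerian graph is a game with all signs $+1$, once one of
its nodes is declared the home. Its matrix is the Laplacian with the row and
column of that node deleted, and is a D-matrix by (\ref{eq:form}). If the ratio
of edge weights is polynomially bounded, summing differences along paths to the
home shows that the condition number of the symmetric part is polynomially
bounded, so Theorem~\ref{thm:fast} applies. The deleted row and column are
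determined by the zero row and column sums of the Laplacian, and restoring them
adds at most $N$ entries to each factor.

\subsection{Remaining Questions}

The limits of the results are as follows.
\begin{itemize}
\item
For an arbitrary prescribed ordering, Theorem~\ref{thm:random} guarantees the
accuracy and the pattern, but we have not proved a linear bound on the size.
\item
The nearly linear running time is proved only for the ordering chosen by
Algorithm~\ref{alg:main}, and under the assumption on the condition number.
\item
The theorems concern reweighted walks in exact arithmetic. They give no guarantee
for the equally weighted estimator of \cite{qs}. The constants have not been
optimized, and no numerical tests have been carried out.
\end{itemize}

\end{document}
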